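# Petri Net Mutual Reachability in Presburger: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two configurations of a Petri net are mutually reachable when each can be reached from the other. In 2022, Leroux showed that for a net with $d$ counters this relation is defined by a quantifier-free Presburger formula with doubly exponentially many disjuncts, each made of $O(d)$ constraints of exponential size. We give a short proof of this theorem. The main idea is to replace the lattice of all cycle displacements by a sublattice spanned by linearly independent ones, and to correct the resulting finite error in the base case of a Rackoff induction. The proof needs no Steinitz lemma, Hermite normal form or bound on minimal solutions of integer programs. It also gives smaller constants, and it recognizes the disjuncts in exponential space, where the original statement allows doubly exponential space.

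## 1 Introduction

Petri nets model concurrent systems by counters that range over the natural numbers. Their reachability problem is Ackermann-complete [1, 9, 11]. Asking for reachability in both directions is much easier: Leroux proved this *mutual reachability* problem complete for exponential space [7]. He later bounded the length of the connecting runs linearly in the distance between the two configurations [8]. Mutual reachability is used in the study of population protocols [3] and of structural liveness [6].

The mutual reachability relation is a congruence of $(\mathbb N^d,+)$, so it is Presburger definable by a theorem of Eilenberg and Schützenberger [2]. The size of the formula became relevant in work on bidirected pushdown systems [4], and Leroux [10] obtained a doubly exponential bound. His proof builds on [7, 8], and we know of no other.

**Contribution.** We reprove the main theorem of [10]; see Theorem 6. Both proofs project a strongly connected component of configurations onto its small counters, which gives a finite graph. The proof in [10] then works with the lattice spanned by all the cycles of this graph, and much of its effort goes into handling the many dependent generators.

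We keep only a maximal *linearly independent* family of short cycles. It spans a sublattice of small index, so a shortest path reaches the right coset quickly. The graph can then be dropped from the witnesses: a witness is a list of $O(d)$ vectors, and its correctness follows from monotonicity. The table shows the effect on each step.

| Step | In [10] | Here |
|---|---|---|
| Encoding the lattice | Hermite normal form | Inverting a matrix |
| Joining large configurations | Steinitz lemma and two corollaries | Rounding along a segment |
| Undoing a cycle | Carathéodory's theorem, Pottier's bound, Euler's lemma | Carathéodory's theorem, Cramer's rule |
| Reaching large configurations | Extraction along finite and infinite executions, Rackoff induction | One induction on shortest walks |
| Lower bounds in the formula | Hurdles, bases of upward-closed sets | Truncating a configuration |
| Recognizing a disjunct | Enumerating doubly exponential graphs, linear programming | Enumerating at most $d+5$ vectors, testing short runs |

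Several ingredients come from earlier work.

- The projections, the increasing thresholds, and the plan of pumping up, travelling and pumping down are Leroux's [7, 8, 10]. So is undoing a cycle by Carathéodory's theorem [10].
- The inductive step of Lemma 11 is Rackoff's argument [13], in a form close to [7, Lemma 9.2].
- Following a straight line is the zigzag-freeness idea of [12], also used in [10].
- Taking shortest paths modulo a lattice spanned by independent vectors goes back to Gomory's work on integer programming [5].
- That paths stay near the span of the cycles is standard; see for instance [16].

**Outline.** Part I collects elementary tools. Part II defines the witnesses and derives the formula from the existence of small witnesses (Theorem 5). Part III proves that theorem, and Part IV concludes.

# Part I. Elementary Tools

We fix a dimension $d\ge1$. Vectors are written in bold and compared componentwise. We write $\|\mathbf x\|$ for $\max_i|\mathbf x(i)|$ and $|\mathbf x|$ for the vector of absolute values. The restriction of $\mathbf x$ to a set $J\subseteq\{1,\dots,d\}$ of *counters* is $\mathbf x|_J$.

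## 2 Lattices and Cones

A *lattice* is a subgroup of $\mathbb Z^d$. As in [10], a *representation* is a tuple $\gamma=((n_1,\mathbf g_1),\dots,(n_d,\mathbf g_d))$ of pairs in $\mathbb N\times\mathbb Z^d$. It denotes the lattice
$$[\![\gamma]\!]=\{\mathbf x\in\mathbb Z^d\mid \mathbf g_i\cdot\mathbf x\in n_i\mathbb Z\text{ for all }i\},$$
and $\|\gamma\|$ is the largest of the numbers $n_i$ and $\|\mathbf g_i\|$.

Let $V=(\mathbf v_1,\dots,\mathbf v_h)$ be a linearly independent, possibly empty, family in $\mathbb Z^d$, and let $\mathbf L_V=\mathbb Z\mathbf v_1+\dots+\mathbb Z\mathbf v_h$. Complete $V$ greedily with unit vectors into the columns of a non-singular $d\times d$ matrix $P$, and let $D=|\det P|$. We define $\gamma_V$ by taking for $\mathbf g_i$ the $i$th row of $DP^{-1}$, with $n_i=D$ for $i\le h$ and $n_i=0$ for $i>h$.

In the next two lemmas $M\ge1$ is an integer. A determinant of order at most $d$ with entries in $\{-M,\dots,M\}$ has absolute value at most $d!M^d\le(dM)^d$.

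**Lemma 1.** *The tuple $\gamma_V$ is a representation of $\mathbf L_V$. If $\|\mathbf v_j\|\le M$ for all $j$, then $\|\gamma_V\|\le(dM)^d$.*

*Proof.* A vector $\mathbf x$ is in $\mathbf L_V$ exactly when $P^{-1}\mathbf x\in\mathbb Z^h\times\{0\}^{d-h}$. Up to sign, $D$ and the entries of $DP^{-1}$ are minors of $P$. ∎

We use Carathéodory's theorem in the following form: a non-negative linear combination of vectors is a non-negative combination of linearly independent ones among them [15, Chapter 7].

**Lemma 2.** *Let $\mathbf z$ be a sum of vectors from a set $\mathbf W\subseteq\{-M,\dots,M\}^d$, with $\|\mathbf z\|\le M$. Then $n_0\mathbf z=n_1\mathbf w_1+\dots+n_p\mathbf w_p$ for some $p\le d$, vectors $\mathbf w_i\in\mathbf W$, and natural numbers $n_0,\dots,n_p\le(dM)^d$ with $n_0\ge1$.*

*Proof.* Write $\mathbf z$ as a non-negative combination of linearly independent $\mathbf w_1,\dots,\mathbf w_p\in\mathbf W$. Select $p$ coordinates on which these vectors remain independent, and solve for the coefficients by Cramer's rule. ∎

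## 3 Words and Runs

A *configuration* is a vector of $\mathbb N^d$. A *Petri net* $A$ is a finite set of *actions* $t=(\mathbf t_-,\mathbf t_+)\in\mathbb N^d\times\mathbb N^d$. We fix $A$ and let $m$ be the least positive integer that bounds all its entries.

The *displacement* of an action is $\Delta(t)=\mathbf t_+-\mathbf t_-$. It extends additively to words $\sigma\in A^*$, so that $\|\Delta(\sigma)\|\le m|\sigma|$.

A word $\sigma$ is *enabled at $\mathbf x\in\mathbb Z^d$ on counter $i$* if $\mathbf x(i)+\Delta(u)(i)\ge\mathbf t_-(i)$ for every prefix $ut$ of $\sigma$ with $t\in A$. This depends on $\mathbf x$ only through $\mathbf x(i)$, and
$$\mathbf x(i)\ge m|\sigma|\ \Longrightarrow\ \sigma\text{ is enabled at }\mathbf x\text{ on }i.\tag{1}$$

For configurations $\mathbf x,\mathbf y$, there is a *run* $\mathbf x\xrightarrow{\sigma}\mathbf y$ if $\sigma$ is enabled at $\mathbf x$ on all counters and $\mathbf y=\mathbf x+\Delta(\sigma)$. Runs are *monotone*: they can be translated by any vector of $\mathbb N^d$.

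We write $\mathbf x\leftrightarrow\mathbf y$ if there are runs in both directions. The classes of this equivalence relation are the *strongly connected components of configurations* (SCCCs).

# Part II. From Witnesses to the Formula

From now on,
$$B=(3dm)^{(d+2)^{2d+1}}.$$
This is the number called $b$ in [10]. We write $\mathbf x\to_B\mathbf y$ if some run of length at most $B$ leads from $\mathbf x$ to $\mathbf y$.

## 4 Hubs and Gates

A *hub* $(\mathbf c,V)$ consists of a configuration $\mathbf c$ and a linearly independent family $V=(\mathbf v_1,\dots,\mathbf v_h)$ in $\mathbb Z^d$, all of norm at most $B$, such that
$$\mathbf c\to_B\mathbf c+\mathbf v_j\to_B\mathbf c\qquad\text{for all }j.$$
Its *floor* is the configuration $\mathbf e=\mathbf c+\sum_j|\mathbf v_j|$. Above the floor, one can move freely within a coset of $\mathbf L_V$.

**Lemma 3.** *Let $(\mathbf c,V)$ be a hub with floor $\mathbf e$. If $\mathbf x,\mathbf y\ge\mathbf e$ are configurations with $\mathbf y-\mathbf x\in\mathbf L_V$, then $\mathbf x\leftrightarrow\mathbf y$.*

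*Proof.* Write $\mathbf y-\mathbf x=\sum_jn_j\mathbf w_j$ with $n_j\in\mathbb N$ and $\mathbf w_j=\pm\mathbf v_j$. For $1\le\ell\le n_j$, schedule an addition of $\mathbf w_j$ at time $\ell/n_j$. Starting from $\mathbf x$, perform all these additions in chronological order, breaking ties arbitrarily. This leads to $\mathbf y$.

Just after an addition at time $\xi$, each $\mathbf w_j$ has been added between $\xi n_j-1$ and $\xi n_j$ times. The current vector is therefore at least
$$(1-\xi)\mathbf x+\xi\mathbf y-\sum_j|\mathbf v_j|\ \ge\ \mathbf c.$$
So any two consecutive vectors are, in some order, $\mathbf z$ and $\mathbf z+\mathbf v_j$ with $\mathbf z\ge\mathbf c$. They are mutually reachable by monotonicity. ∎

A *gate* of the hub is a triple $(\mathbf a^-,\mathbf a,\mathbf a^+)$ of configurations with $\|\mathbf a\|\le B$ such that
$$\mathbf a^-\to_B\mathbf a\to_B\mathbf a^+,\qquad\mathbf a^-,\mathbf a^+\ge\mathbf e,\qquad\mathbf a^+-\mathbf a^-\in\mathbf L_V.$$

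**Lemma 4.** *If $(\mathbf a^-,\mathbf a,\mathbf a^+)$ is a gate and $\mathbf x\ge\mathbf a$, then $\mathbf x\leftrightarrow\mathbf x+\mathbf a^+-\mathbf a$.*

*Proof.* Let $\mathbf x^\pm=\mathbf a^\pm+(\mathbf x-\mathbf a)$. Monotonicity gives runs from $\mathbf x^-$ to $\mathbf x$ and from $\mathbf x$ to $\mathbf x^+$. Lemma 3 gives a run from $\mathbf x^+$ to $\mathbf x^-$. ∎

## 5 Small Witnesses

Conversely, one hub and one coset suffice for a whole SCCC.

**Theorem 5.** *Let $\mathbf C$ be an SCCC and let $\mathbf o\in\mathbf C$. There is a hub $(\mathbf c,V)$ with $\|\gamma_V\|\le B$ such that, for every $\mathbf x\in\mathbf C$, some gate $(\mathbf a^-,\mathbf a,\mathbf a^+)$ of this hub satisfies*
$$\mathbf a\le\mathbf x,\qquad\mathbf x+\mathbf a^+-\mathbf a\in\mathbf o+\mathbf L_V,\qquad\|\mathbf a^+-\mathbf a\|\le B/3.$$

This theorem is proved in Part III.

## 6 Compiling the Relation

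**Theorem 6.** *Let $A$ be a Petri net with $d\ge1$ counters, let $m$ be the least positive integer bounding its entries, and let $B=(3dm)^{(d+2)^{2d+1}}$. There is a set $S_A$ of tuples $(\mathbf a,\mathbf b,\mathbf v,\gamma)$, with $\mathbf a,\mathbf b\in\{0,\dots,B\}^d$, $\mathbf v\in\{-B,\dots,B\}^d$ and $\gamma$ a representation with $\|\gamma\|\le B$, such that for all $\mathbf x,\mathbf y\in\mathbb N^d$,*
$$\mathbf x\leftrightarrow\mathbf y\iff\bigvee_{(\mathbf a,\mathbf b,\mathbf v,\gamma)\in S_A}\mathbf x\ge\mathbf a\ \wedge\ \mathbf y-\mathbf x-\mathbf v\in[\![\gamma]\!]\ \wedge\ \mathbf y\ge\mathbf b.$$
*Given $A$ and a tuple, membership in $S_A$ is decidable in space $O(d\log^2B)$.*

*Proof.* A hub $(\mathbf c,V)$ and two of its gates $(\mathbf a^-,\mathbf a,\mathbf a^+)$ and $(\mathbf b^-,\mathbf b,\mathbf b^+)$ yield the tuple $(\mathbf a,\mathbf b,\mathbf v,\gamma_V)$, where
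$$\mathbf v=(\mathbf a^+-\mathbf a)-(\mathbf b^+-\mathbf b).$$
Let $S_A$ be the set of all such tuples that obey the stated bounds. Given such a tuple and configurations $\mathbf x,\mathbf y$, put $\mathbf x^+=\mathbf x+\mathbf a^+-\mathbf a$ and $\mathbf y^+=\mathbf y+\mathbf b^+-\mathbf b$. Then $\mathbf y^+-\mathbf x^+=\mathbf y-\mathbf x-\mathbf v$.

Suppose that $(\mathbf x,\mathbf y)$ satisfies the disjunct of this tuple. Then $\mathbf x^+$ and $\mathbf y^+$ are above the floor, and their difference is in $\mathbf L_V$. Lemmas 3 and 4 give $\mathbf x\leftrightarrow\mathbf x^+\leftrightarrow\mathbf y^+\leftrightarrow\mathbf y$.

Suppose conversely that $\mathbf x\leftrightarrow\mathbf y$. Theorem 5 provides a hub and two gates with $\mathbf a\le\mathbf x$, $\mathbf b\le\mathbf y$ and $\mathbf x^+,\mathbf y^+\in\mathbf o+\mathbf L_V$. The resulting tuple obeys the bounds, and its disjunct holds.

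To decide membership, enumerate the candidates for $\mathbf c,V,\mathbf a^\pm,\mathbf b^\pm$ and check the definitions. These are at most $d+5$ vectors of norm at most $(m+1)B$. Testing independence, computing $\gamma_V$ and testing membership in $\mathbf L_V$ come down to evaluating determinants, for which space $O(d^3\log B)$ suffices.

It remains to test the conditions involving $\to_B$. Each run sought has one end of norm at most $B$, so all its configurations have norm at most $(m+1)B$. Following Savitch [14], try every midpoint and recurse on the two halves. The recursion has depth $O(\log B)$ and stores $O(d\log B)$ bits per level. As $d^2\le\log_2B$, the total space is $O(d\log^2B)$. ∎

The formula has at most $(2B+1)^{d^2+4d}$ disjuncts, each made of $3d$ inequalities, equations or divisibility constraints. Enumerating the tuples prints it in exponential space.

**Remark.** The main theorem of [10] is the same statement with $s=2mB^{3d}(3dB^dm)^d$ as the bound on the tuples and $O(s)$ as the bound on space. It follows from Theorem 6, since $B\le s$ and $d\log^2B=O(B)$. Our convention $m\ge1$ matters only for nets without a non-zero entry, for which the bounds would otherwise degenerate to $0$.

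# Part III. Proof of Theorem 5

We fix an SCCC $\mathbf C$ and a configuration $\mathbf o\in\mathbf C$.

## 7 Thresholds

Let $\lambda_0=1$ and, for $0\le n\le d$, let
$$\lambda_{n+1}=(3dm\lambda_n^{2n})^{d+2},\qquad N_n=\frac{\lambda_{n+1}}{3m}.$$
Both are increasing sequences of integers. The $\lambda_n$ will be thresholds on counter values, and the $N_n$ will bound lengths.

**Lemma 7.** *We have $N_n\ge(3dm\lambda_n^{2n})^{d+1}$ for $0\le n\le d$, and $N_n\ge\lambda_n^n+N_{n-1}$ for $1\le n\le d$. Moreover, $3mN_d\le B$.*

*Proof.* The first inequality is immediate. It implies the second because $N_{n-1}\le\lambda_n$.

For $n\ge1$ we have $3dm\le\lambda_n$, so $\lambda_{n+1}\le\lambda_n^{(2n+1)(d+2)}$. Since $\lambda_1=(3dm)^{d+2}$, this gives
$$3mN_d=\lambda_{d+1}\le(3dm)^{(d+2)^{d+1}\cdot3\cdot5\cdots(2d+1)}.$$
The $d$ numbers $3,5,\dots,2d+1$ have mean $d+2$, so their product is at most $(d+2)^d$. ∎

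## 8 Walks

Let $J$ be a set of counters. A *$J$-step* is a triple $(\mathbf x+\mathbf z,t,\mathbf y+\mathbf z)$, where $\mathbf x\xrightarrow{t}\mathbf y$ with $\mathbf x,\mathbf y\in\mathbf C$ and $t\in A$, and where $\mathbf z\in\mathbb Z^d$ vanishes on $J$. A *$J$-walk* is a possibly empty sequence of consecutive $J$-steps, labelled by the word of their actions. Counters outside $J$ may be negative along a $J$-walk.

Let $\mathbf C_J$ be the set of endpoints of $J$-walks that start in $\mathbf C$. The definitions give three facts:

- $\mathbf C\subseteq\mathbf C_J\subseteq\mathbf C_{J'}$ whenever $J'\subseteq J$.
- Every vector of $\mathbf C_J$ agrees on $J$ with a configuration of $\mathbf C$.
- The label of a $J$-walk from $\mathbf x$ is enabled at $\mathbf x$ on every counter of $J$.

**Lemma 8.**

*(i) For all $\mathbf x,\mathbf y\in\mathbf C_J$ there is a $J$-walk from $\mathbf x$ to $\mathbf y$.*

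*(ii) Let $\mathbf K$ be a lattice of vectors vanishing on $J$, and let $\mathbf Y$ be a union of cosets of $\mathbf K$. The vectors along a shortest $J$-walk from a given vector to $\mathbf Y$ lie in pairwise distinct cosets of $\mathbf K$.*

*Proof.* (i) A run between two configurations of $\mathbf C$ stays in $\mathbf C$, so it is a $J$-walk. A $J$-step $(\mathbf x+\mathbf z,t,\mathbf y+\mathbf z)$ is undone by a run from $\mathbf y$ to $\mathbf x$ translated by $\mathbf z$. Hence every vector of $\mathbf C_J$ is joined to $\mathbf o$ in both directions.

(ii) Suppose the walk visits $\mathbf u$ and later $\mathbf u+\mathbf w$, with $\mathbf w\in\mathbf K$. Delete the part in between and translate the rest by $-\mathbf w$. This is a shorter $J$-walk to $\mathbf Y$. ∎

## 9 From an SCCC to a Hub

Call a set $J$ of counters *small* if $\mathbf x(j)<\lambda_{|J|}$ for all $\mathbf x\in\mathbf C$ and $j\in J$. The empty set is small. Fix a small set $I$ of maximum cardinality $k$, and put
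$$r=\lambda_k^k,\qquad M=mr^2.$$
Lemma 7 gives $(3dM)^{d+1}\le N_k\le B$.

Let $G$ be the graph with states $\mathbf x|_I$ for $\mathbf x\in\mathbf C$, and with transitions $(\mathbf x|_I,t,\mathbf y|_I)$ for the steps $\mathbf x\xrightarrow{t}\mathbf y$ inside $\mathbf C$. It is strongly connected and has at most $r$ states. The words labelling its paths from a state $\mathbf x|_I$ are exactly those labelling $I$-walks from $\mathbf x$.

The displacement of a path is that of its label. The displacement of a cycle vanishes on $I$ and is a sum of displacements of simple cycles. Simple cycles have length at most $r$.

A *tour* is a cycle on $\mathbf o|_I$ that visits every state, so that any cycle can be inserted into it. **Let $V=(\mathbf v_1,\dots,\mathbf v_h)$ be a maximal linearly independent family of displacements of tours of length at most $r^2$.** Then $\|\mathbf v_j\|\le M$, the vectors of $\mathbf L_V$ vanish on $I$, and $\|\gamma_V\|\le(dM)^d\le B$ by Lemma 1.

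**Lemma 9.** *The set $\mathbf C_I$ meets at most $N_k$ cosets of $\mathbf L_V$.*

*Proof.* Joining the states one after another by shortest paths gives a tour of length at most $r(r-1)$. Inserting a simple cycle into it gives a tour of length at most $r^2$. Taking the difference shows that the displacement of each simple cycle, and hence of each cycle, lies in the rational span of $V$.

Let $\mathbf x\in\mathbf C_I$. Take an $I$-walk from $\mathbf o$ to $\mathbf x$, and erase cycles from the corresponding path of $G$ until no state repeats. This gives
$$\mathbf x-\mathbf o=\mathbf u+\sum_j\alpha_j\mathbf v_j,\qquad\alpha_j\in\mathbb Q,\quad\|\mathbf u\|\le m(r-1)\le M-1.$$
Subtract from each $\alpha_j$ a nearest integer. We find that $\mathbf x-\mathbf o$ is congruent modulo $\mathbf L_V$ to an integer vector of norm at most $M-1+dM/2$. There are at most $(2M-1+dM)^d\le(3dM)^d\le N_k$ such vectors. ∎

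Let $\mathbf c$ be the configuration equal to $\mathbf o$ on $I$ and to $mN_k$ on the other counters.

**Lemma 10.** *The pair $(\mathbf c,V)$ is a hub. Its floor satisfies $\mathbf e|_I=\mathbf o|_I$ and $\|\mathbf e\|\le2mN_k$.*

*Proof.* Let $\tau$ be a tour of length at most $r^2$ with displacement $\mathbf v_j$. Then $\mathbf o+\mathbf v_j\in\mathbf C_I$, and Lemma 8(i) gives an $I$-walk from this vector back to $\mathbf o$. So $-\mathbf v_j$ is the displacement of a cycle. By Lemma 2,
$$-n_0\mathbf v_j=n_1\Delta(\theta_1)+\dots+n_p\Delta(\theta_p)$$
for some $p\le d$ simple cycles $\theta_i$ and natural numbers $n_i\le(dM)^d$ with $n_0\ge1$.

Insert $2n_i$ copies of each $\theta_i$ into the tour $\tau^{2n_0-1}$. The resulting tour $\tau'$ has displacement $-\mathbf v_j$, and
$$|\tau\tau'|\le2(d+1)(dM)^dr^2\le4(dM)^{d+1}\le N_k.$$
The label of $\tau\tau'$ is enabled at $\mathbf c$ on $I$, because $\mathbf c|_I=\mathbf o|_I$. It is enabled on the other counters by (1). Hence $\mathbf c\to_B\mathbf c+\mathbf v_j\to_B\mathbf c$.

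For $i\in I$ we have $\mathbf e(i)=\mathbf o(i)<\lambda_k\le N_k$. For $i\notin I$ we have $\mathbf e(i)\le mN_k+dM\le2mN_k$. In particular $\|\mathbf c\|\le B$. ∎

## 10 Reaching the Hub

We now reach the coset $\mathbf o+\mathbf L_V$ above the floor by a short run. Each inductive step makes one more counter large, and the base case corrects the coset.

**Lemma 11.** *Let $I\subseteq J\subseteq\{1,\dots,d\}$ and $\mathbf x\in\mathbf C_J$. There is a word $\sigma$ of length at most $N_{|J|}$, enabled at $\mathbf x$ on every counter of $J$, such that $\mathbf y=\mathbf x+\Delta(\sigma)$ satisfies $\mathbf y\in\mathbf o+\mathbf L_V$ and $\mathbf y|_J\ge\mathbf e|_J$.*

*Proof.* We use induction on $n=|J|$.

Suppose $J=I$. By Lemma 8(i) there is an $I$-walk from $\mathbf x$ to $\mathbf o+\mathbf L_V$. Let $\sigma$ label a shortest one. Lemmas 8(ii) and 9 give $|\sigma|<N_k$, and we have $\mathbf y|_I=\mathbf o|_I=\mathbf e|_I$.

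Suppose now $n>k$. Then $J$ is not small, so $\mathbf C$ meets the set
$$\mathbf Y=\{\mathbf z\in\mathbb Z^d\mid\mathbf z(j)\ge\lambda_n\text{ for some }j\in J\}.$$
By Lemma 8(i) there is a $J$-walk from $\mathbf x$ to $\mathbf Y$. Take a shortest one, with label $\sigma_1$ and endpoint $\mathbf x'$, and apply Lemma 8(ii) to the lattice of all vectors vanishing on $J$. The vectors before $\mathbf x'$ have pairwise distinct restrictions in $\{0,\dots,\lambda_n-1\}^J$, so $|\sigma_1|\le\lambda_n^n$.

Pick $j\in J$ with $\mathbf x'(j)\ge\lambda_n=3mN_{n-1}$. Since $I$ is small and $\mathbf x'\in\mathbf C_I$, we have $j\notin I$. The induction hypothesis for $J\setminus\{j\}$ and $\mathbf x'$ gives a word $\sigma_2$ of length at most $N_{n-1}$.

By (1), $\sigma_2$ is also enabled at $\mathbf x'$ on counter $j$, and it leaves that counter with a value of at least
$$2mN_{n-1}\ge2mN_k\ge\mathbf e(j).$$
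So $\sigma=\sigma_1\sigma_2$ is as required, its length being at most $\lambda_n^n+N_{n-1}\le N_n$. ∎

**Corollary 12.** *For every $\mathbf x\in\mathbf C$ there are runs $\mathbf x^-\xrightarrow{\alpha}\mathbf x\xrightarrow{\beta}\mathbf x^+$ with $|\alpha|,|\beta|\le N_d$, $\mathbf x^\pm\ge\mathbf e$ and $\mathbf x^\pm\in\mathbf o+\mathbf L_V$.*

*Proof.* Lemma 11 with $J=\{1,\dots,d\}$ gives $\beta$.

For $\alpha$, consider the reversed net $\{(\mathbf t_+,\mathbf t_-)\mid t\in A\}$. It has $\mathbf C$ as an SCCC, and its runs and $J$-walks are those of $A$ read backwards. By Lemma 8(i) it has the same sets $\mathbf C_J$.

Keep $I$, $\mathbf o$, $\mathbf L_V$ and $\mathbf e$ unchanged. The facts about them used in Lemma 11 are the choice of $I$, the vanishing of $\mathbf L_V$ on $I$, the count in Lemma 9, and the two properties of $\mathbf e$ in Lemma 10. None is affected by the reversal. So Lemma 11 holds for the reversed net, and reading its run backwards gives $\alpha$. ∎

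## 11 Proof of Theorem 5

We take the hub of Lemma 10, for which $\|\gamma_V\|\le B$. Given $\mathbf x\in\mathbf C$, take the runs of Corollary 12 and define
$$\mathbf a(i)=\min\{\mathbf x(i),B\},\qquad\mathbf a^-=\mathbf a-\Delta(\alpha),\qquad\mathbf a^+=\mathbf a+\Delta(\beta).$$
We check that $\mathbf a^-\xrightarrow{\alpha}\mathbf a\xrightarrow{\beta}\mathbf a^+$ and $\mathbf a^\pm\ge\mathbf e$, one counter $i$ at a time.

- If $\mathbf a(i)=\mathbf x(i)$, then counter $i$ behaves exactly as in Corollary 12.
- Otherwise $\mathbf a(i)=B\ge3mN_d$. Then $\mathbf a^\pm(i)\ge2mN_d\ge\mathbf e(i)$, and both words are enabled on $i$ by (1).

Since $N_d\le B$ and $\mathbf a^+-\mathbf a^-=\mathbf x^+-\mathbf x^-\in\mathbf L_V$, the triple $(\mathbf a^-,\mathbf a,\mathbf a^+)$ is a gate. Finally,
$$\mathbf a\le\mathbf x,\qquad\mathbf x+\mathbf a^+-\mathbf a=\mathbf x^+\in\mathbf o+\mathbf L_V,\qquad\|\mathbf a^+-\mathbf a\|\le mN_d\le B/3.$$
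This proves Theorem 5, and with it Theorem 6. ∎

# Part IV. Conclusion

The formula for mutual reachability comes from one geometric fact. Every SCCC contains a set of the form $(\mathbf o+\mathbf L_V)\cap(\mathbf e+\mathbb N^d)$, with $V$ linearly independent, and each of its configurations is at most $B$ steps from that set in both directions.

The paper [10] also gives formulas for bottom configurations, which we have not revisited. We leave open whether the exponent $(d+2)^{2d+1}$ in $B$ can be lowered to $2^{O(d)}$.
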